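# Confined Formal Graph Systems and the Exact Conditions for Their Polynomial-Time PAC Learnability

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Formal graph systems (FGSs) define graph languages by definite clauses over graph patterns. Shoudai et al. (2023) stated that variable-hereditary FGS languages are polynomial-time PAC learnable when seven parameters $m,s,t,r,w,d,\Delta$ are constants. Their proof relies on a property of derivations that we call confinement, and we show that the statement fails without it unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For confined derivations we prove a stronger theorem with matching lower bounds. It suffices to bound the number $m$ of rules, the number $s$ of variable occurrences in a head, the rank $w$ and the degree $\Delta$. Under standard hardness assumptions, none of these four bounds can be dropped. The degree bound can, however, be weakened: on a graph class closed under topological minors, learning is possible exactly when the class omits some spider and some tree of radius at most two. Our learner is agnostic, and its sample size is logarithmic in the size of the graphs, which is optimal. When $t$ and $r$ are bounded, it needs no heredity condition.

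***key words:*** *formal graph system, PAC learning, VC dimension, topological minor, hardness of learning*

## 1. Introduction

Many kinds of graph data are built recursively from a few patterns, and one would like to recover these patterns from examples. The formal graph systems of Uchida et al. [18] describe such data by logic programs that operate on graphs. They are the graph counterpart of elementary formal systems on strings. Miyano et al. [11] proved that hereditary elementary formal systems with bounded parameters are polynomial-time learnable in Valiant's PAC model [19].

Shoudai et al. [15] carried this approach over to variable-hereditary FGSs. Their class $\mathcal{VH}\text{-}\mathcal{FGSL}_{k,\Delta}(m,s,t,r,w,d)$ has eight parameters. Six bound the system: the number $m$ of rules, the number $s$ of variable occurrences in a head, the number $t$ of atoms in a body, the arity $r$, the rank $w$ of variables, and the degree $d$ of patterns. The other two bound the treewidth $k$ and the degree $\Delta$ of the generated graphs. Their main theorem asserts polynomial-time PAC learnability when all parameters but $k$ are constants. To our knowledge it is the strongest PAC result for FGSs. The later work [16] uses membership queries and also assumes bounded degree.

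One point must be settled first. The proof of Lemma 3 in [15] takes for granted that variables need only be bound to connected subgraphs of the input with at most $w$ boundary vertices. This is not automatic, because boundary vertices and changed labels can accumulate along a derivation. We make a more permissive form of this assumption explicit and call it *confinement*. It covers every derivation examined by the algorithm of [15]. Theorem 5 shows that, without such an assumption, the theorem of [15] would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For confined derivations we obtain the following results.

1. **Parameters.** The bounds on $t$, $r$ and $d$ can be removed simultaneously (Corollary 1). Bounding a set of the eight parameters gives learnability if and only if the set contains $m,s,w,\Delta$ (Theorem 3).
2. **Graphs.** Bounded degree can be replaced by a condition that also holds, for example, for 3-connected planar graphs and 2-connected outerplanar graphs (Theorem 2). Among classes closed under topological minors, this condition is exact (Theorem 4).
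3. **Systems.** If $t$ and $r$ are constants, the systems need not be variable-hereditary, or even hereditary (Theorem 2).
4. **Examples.** The VC dimension is $O(\log n)$, and this is tight (Theorem 1 and Proposition 1). The bound used in [15] is $O(n^w\log n+n^{rw})$. The labels of the examples may also be arbitrary (Theorem 2).

The positive results need no complexity assumption. The converses use the assumptions stated in Sect. 2.4.

Several ideas come from earlier work. Enumerating rules from examples follows [11], [15], and describing subgraphs by their boundaries follows [3], [10]. Our condition on graphs refines Lautemann's condition for polynomial-time parsing [10] by counting isomorphic components together. Lemma 13 is a variant of the known NP-complete graph languages [1], [9]. Section 4.1 uses prediction-preserving reductions [12] and the OR gadget for tree isomorphism found in [7].

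## 2. Preliminaries

### 2.1 Term Graph Pattern

Graphs are finite, undirected and loopless, and may have parallel edges. Vertices and edges have labels from fixed finite alphabets $\Sigma$ and $\Lambda$. The *size* of a graph is its number of vertices plus its number of edges. Every variable has a positive *rank*.

**Definition 1:** A *term graph* $g$ is a graph $(V_g,E_g)$ together with finitely many *hyperedges*. A hyperedge has a variable $x$ and a list of $rank(x)$ distinct vertices, its *ports*. A term graph without hyperedges is *ground*. The *star* $x(a_1,\dots,a_j)$ consists only of one hyperedge with variable $x$ and its ports, labeled $a_1,\dots,a_j$.

Isomorphisms preserve labels, variables and the order of ports. The degree of a vertex counts both edges and hyperedges.

A *substitution* $\theta$ assigns to each variable $x$ a graph $\theta(x)$ with a list of $rank(x)$ distinct vertices. To obtain $g\theta$, replace each hyperedge with variable $x$ by a fresh *copy* of $\theta(x)$, and identify the listed vertices with the ports. The ports keep their labels from $g$. We do not merge parallel edges, but the proofs are the same if equally labeled ones are merged.

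### 2.2 Formal Graph System

An *atom* $q(g_1,\dots,g_j)$ consists of a predicate of arity $j$ and $j$ term graphs, its *arguments*. A *rule* $A\leftarrow A_1,\dots,A_i$ has a *head* $A$ and a possibly empty *body* $A_1,\dots,A_i$. An *FGS* is a finite set of rules. We fix a unary start predicate $p$.

**Definition 2:** A *proof tree* of an FGS $\Gamma$ is a finite rooted tree whose nodes carry pairs $(C,\theta)$ of a rule $C\in\Gamma$ and a substitution. The children of a node correspond to the body atoms of $C\theta$. The instantiated head of each child equals the corresponding atom, up to isomorphism of the arguments. The language $GL(\Gamma,p)$ consists of the graphs $G$ such that $p(G)$ is the head at the root of some proof tree.

This is the ground form of the provability relation in [15].

### 2.3 Bridges and Parts of a Graph

**Definition 3:** Let $B\subseteq V_G$. A *$B$-bridge* is either an edge with both ends in $B$, or a component of $G-B$ that has a neighbor in $B$, taken with its edges to $B$. Two $B$-bridges are *equivalent* if there is an isomorphism between them, each taken with $B$, that fixes $B$ pointwise. If the equivalence classes have sizes $n_1,\dots,n_j$, we put
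$$\mu(G,B)=\prod_{i=1}^{j}(n_i+1).$$

Thus $\mu(G,B)$ counts the sets of $B$-bridges up to exchanging equivalent bridges.

**Definition 4:** A *piece* of $G$ with *base* $B$ is a subgraph formed by $B$ and some of the $B$-bridges. A *$b$-part* of $G$ is a graph obtained, up to isomorphism, from a piece with $|B|\le b$ by changing the labels on $B$ arbitrarily.

The following description is immediate from the definitions.

**(P)** A subgraph $\alpha$ containing $B$ is a piece with base $B$ if and only if $B$ meets every component of $\alpha$, and every vertex of $\alpha$ outside $B$ has all its edges of $G$ in $\alpha$.

**Lemma 1 ([5], [6]):** Fix $h\ge4$. Isomorphism of two labeled graphs, at least one of which contains no subdivision of $K_h$, is decidable in polynomial time.

*Proof.* For simple unlabeled graphs, containment of a subdivision of $K_h$ is decidable in polynomial time [5]. So is isomorphism of two graphs that contain none [6].

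To reduce to this case, subdivide each edge by a vertex with a new color that records the edge label. Number all vertex labels and colors $2,3,\dots$, and attach $i$ leaves to each vertex with number $i$. The resulting simple graph determines the original one up to isomorphism. No added vertex can be a branch vertex of a subdivision of $K_h$, so the new graph contains such a subdivision only if the original does. □

### 2.4 Concept Learning

A *domain* $\mathcal D$ is a set of graphs closed under isomorphism. A *concept class* on $\mathcal D$ is a family of subsets of $\mathcal D$, here named by FGSs. If no domain is mentioned, it is the set of all graphs.

A learner receives $n\ge2$, $\varepsilon$, $\delta$ and a bound $\sigma$ on the length of the target's name. It draws labeled examples from an unknown distribution on the graphs in $\mathcal D$ of size at most $n$. A class is *polynomial-time PAC learnable*, or simply *learnable*, if some learner runs in time polynomial in $n,1/\varepsilon,1/\delta,\sigma$ and returns, with probability at least $1-\delta$, a hypothesis of error at most $\varepsilon$. As in [15, Definition 16 and Lemma 1], hypotheses must be evaluable in polynomial time.

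A learner is *proper* if its hypotheses are names of concepts in the class. It is *agnostic* if, for any distribution on labeled examples, its error exceeds that of the best concept by at most $\varepsilon$, with probability at least $1-\delta$. The *VC dimension* is the largest cardinality of a set of graphs of size at most $n$ on which the class realizes all labelings.

**Lemma 2 ([2], [14]):** Suppose that the VC dimension is at most $v$. Returning a concept with the fewest errors on the sample achieves PAC learning from $O((v\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples. It achieves agnostic learning from $O((v+\log(1/\delta))/\varepsilon^2)$ examples.

**Lemma 3 (Schapire [13]):** If a class on $\mathcal D$ is learnable, then each concept with a name of length $\sigma$ is decided, on the graphs in $\mathcal D$ of size at most $n$, by a circuit of size polynomial in $n$ and $\sigma$.

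*Proof.* For every distribution on these inputs, some circuit of polynomial size has error at most $1/3$. By the minimax theorem, some distribution on such circuits errs on each input with probability at most $1/3$. There are $2^{poly(n)}$ inputs. By Hoeffding's inequality and the union bound, some majority of polynomially many of the circuits is correct on all of them. □

Our lower bounds use two assumptions.

- **(A1)** $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.
- **(A2)** Boolean formulas are not polynomial-time PAC learnable with any polynomial-time evaluable hypotheses.

Kearns and Valiant [8] proved that (A2) holds unless RSA can be inverted and Blum integers can be factored in probabilistic polynomial time.

## 3. Polynomial-Time Learnable Confined Formal Graph Systems

### 3.1 Confined FGS

All parameters are positive integers.

**Definition 5:** Let $\mathcal F(m,s,t,r,w)$ be the family of FGSs with at most $m$ rules, at most $s$ hyperedges in each term graph, at most $t$ atoms in each body, arities at most $r$ and ranks at most $w$.

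A rule is *variable-hereditary* if every argument in its body is a star of a variable of its head. Let $\mathcal V(m,s,w)$ be the family of FGSs consisting of at most $m$ variable-hereditary rules, with at most $s$ hyperedges in each head and ranks at most $w$.

The family $\mathcal F(m,s,t,r,w)$ contains all hereditary FGSs of [15] with these parameters. In $\mathcal V(m,s,w)$, arities, lengths of bodies and degrees are unrestricted.

**Definition 6:** A proof tree of $p(G)$ is *$b$-confined* if every node $(C,\theta)$ satisfies two conditions:

1. For each variable $x$ of $C$, the graph $\theta(x)$ is a $b$-part of $G$.
2. Each argument of $C\theta$ is a $b$-part of $G$ or is isomorphic to $G$.

Let $GL_b(\Gamma,p)$ be the set of graphs that have such a proof tree. We call $\Gamma$ *$b$-confined* if $GL_b(\Gamma,p)=GL(\Gamma,p)$. For a family $\mathcal K$ of FGSs, put
$$\mathcal L_b(\mathcal K,\mathcal D)=\{GL_b(\Gamma,p)\cap\mathcal D\mid\Gamma\in\mathcal K\}.$$

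The algorithm in [15, Lemma 3] binds each variable to a connected subgraph of $G$ in which at most $w$ vertices meet edges outside the subgraph. Take these vertices and the listed vertices as a base. By (P), the value of the variable and all instances of its stars are $2w$-parts. Every instantiated head is either $p(G)$ or a body atom of the parent node. Hence all proof trees found by that algorithm are $2w$-confined.

**Definition 7:** Following [15], let $\mathcal{VH}\text{-}\mathcal{FGSL}_{k,\Delta}(m,s,t,r,w,d)$ consist of the languages $GL(\Gamma,p)$ such that $\Gamma\in\mathcal V(m,s,w)\cap\mathcal F(m,s,t,r,w)$, the term graphs of $\Gamma$ have degree at most $d$, and the generated graphs have treewidth at most $k$ and degree at most $\Delta$. Define $\mathcal{CVH}_{k,\Delta}(m,s,t,r,w,d)$ in the same way, with $\Gamma$ required to be $2w$-confined. A symbol $*$ denotes the union over all values of a parameter.

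Confinement has a simple syntactic sufficient condition. Suppose that $\Sigma$ contains special labels $\sharp_1,\dots,\sharp_w$, called *marks*. A term graph has *type* $j$ if each of $\sharp_1,\dots,\sharp_j$ labels exactly one vertex and no other mark occurs. We call $\Gamma\in\mathcal V(m,s,w)$ *interfaced* if

- all term graphs at the same argument position of a predicate have a common type, which is $0$ for $p$, and
- all vertices of the stars in the bodies are marked.

The marks play the role of the external vertices in hyperedge replacement and of the interfaces in [16].

**Lemma 4:** Let $\Gamma$ be interfaced, and let $G$ be connected and unmarked. Every proof tree of $p(G)$ is $w$-confined.

*Proof.* We show, from the root downwards, that each argument $F$ of a head has the type of its position, and can be identified with a subgraph of $G$ so that its unmarked vertices have the same labels and incident edges as in $G$. This is clear at the root.

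Suppose that it holds for $F=g\theta$. Since $g$ has the same type as $F$, all marked vertices of $F$ belong to $g$. So in a copy of $\theta(x)$, each vertex other than a port is unmarked and has the same label and edges as in $G$. Since $G$ is connected, each component of the copy contains a port. By (P), $\theta(x)$ and the instances of the stars of $x$ are $w$-parts. These instances have the property required of the children. □

The next lemma shows that large $t$ and $r$ add no expressive power.

**Lemma 5:** Put $\gamma=s|\Sigma|^w$, $r_0=ms+\gamma^{m+1}$ and $t_0=m\gamma^{r_0}$. For every $\Gamma\in\mathcal V(m,s,w)$ there is $\Gamma'\in\mathcal V(m,s,w)\cap\mathcal F(m,s,t_0,r_0,w)$ such that $GL(\Gamma',p)=GL(\Gamma,p)$, and $GL_b(\Gamma',p)=GL_b(\Gamma,p)$ for all $b$. It uses only term graphs of $\Gamma$, and it is interfaced if $\Gamma$ is.

*Proof.* A body contains at most $\gamma$ non-isomorphic stars. So an instance of a body atom has at most $\gamma$ non-isomorphic arguments, and a rule whose head has more than $\gamma$ non-isomorphic ground arguments is never used to prove $p(G)$. Delete these rules. Then repeatedly delete rules whose body contains a predicate that occurs in no head. At most $m$ predicates remain.

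Let $q$ have arity greater than $r_0$. Call a position of $q$ *active* if some head with predicate $q$ has a hyperedge there. There are at most $ms$ active positions. Call two inactive positions *equivalent* if every head with predicate $q$ has isomorphic graphs at the two positions. There are at most $\gamma^m$ classes.

Rewrite every atom with predicate $q$ as follows. Keep the active positions. Replace the positions of each class $I$ by $\gamma$ positions that list, with repetitions, the non-isomorphic term graphs that stood in $I$. In a head, this gives $\gamma$ copies of one graph $H$. The new arity is at most $r_0$.

An instance of a body atom agrees with this head on $I$ exactly when each star standing in $I$ is instantiated to $H$. The same condition describes agreement on the new positions. Hence the proof trees before and after the rewriting correspond, with the same substitutions and the same sets of arguments. In an interfaced system, the positions in $I$ all have the type of $H$, and the new positions inherit it.

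Do this for every such $q$, and delete repeated body atoms. Each body then has at most $m\gamma^{r_0}$ atoms. □

### 3.2 Tame Domains

**Definition 8:** A domain $\mathcal D$ is *tame* if it satisfies two conditions:

- **(D1)** For some $h$, no graph in $\mathcal D$ contains a subdivision of $K_h$.
- **(D2)** For each fixed $j$, the numbers $\mu(G,Z)$ with $G\in\mathcal D$ and $|Z|\le j$ are bounded by a polynomial in the size of $G$.

A *spider* is a tree with at most one vertex of degree greater than two. A graph $H$ is a *topological minor* of $G$ if $G$ contains a subdivision of $H$. For a class $\mathcal A$ of simple unlabeled graphs, let $\mathcal D(\mathcal A)$ consist of all labelings of its members.

**Lemma 6:** The following domains are tame:

(a) the graphs of degree at most a constant $\Delta$;

(b) any domain of simple graphs that satisfies (D1) and in which deleting any fixed number of vertices leaves $O(\log n)$ components, such as the 2-connected outerplanar graphs and the 3-connected planar graphs;

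(c) $\mathcal D(\mathcal A)$, where $\mathcal A$ is closed under topological minors and omits some spider and some tree of radius at most two.

*Proof.* (a) There is no subdivision of $K_{\Delta+2}$, and there are at most $\Delta|Z|$ bridges.

(b) There are $O(\log n)$ bridges, so $\mu(G,Z)\le2^{O(\log n)}$. A 2-connected outerplanar graph is Hamiltonian, so deleting a nonempty set $Z$ leaves at most $|Z|$ components. Suppose that deleting $Z$ from a 3-connected planar graph leaves $i\ge2$ components. Each has at least three neighbors in $Z$. Contracting the components and dropping the edges inside $Z$ gives a planar bipartite graph. Hence $3i\le2(i+|Z|)-4$, that is, $i\le2|Z|-4$.

(c) Let $Y_\ell$ be the spider with $\ell$ legs of $\ell$ edges each. Let $R_\ell$ be the tree whose root has $\ell$ children, each with $\ell$ children that are leaves. Choose $\ell\ge2$ such that neither lies in $\mathcal A$. Then (D1) holds with $h=\ell^2+1$.

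Call a component of $G-Z$ *large* if it has more than $\ell^\ell$ vertices. Let a large component be adjacent to $z\in Z$, and root a spanning tree of it at a neighbor of $z$. This tree has a path with $\ell$ vertices starting at the root, or a vertex with at least $\ell$ children. If $z$ were adjacent to $2\ell$ large components, the same alternative would hold for $\ell$ of them. Then $G$ would contain $Y_\ell$ or a subdivision of $R_\ell$.

So at most $2\ell|Z|$ bridges come from large components. Since $G$ is simple, the other bridges fall into a number of classes bounded in terms of $\ell,|Z|,\Sigma,\Lambda$. The total number of classes is therefore at most a constant $\tau$, and $\mu(G,Z)\le(n+1)^\tau$. □

### 3.3 VC Dimension of Confined FGS

In this subsection and the next, $m,s,t,r,w,b$ are constants and $\mathcal F=\mathcal F(m,s,t,r,w)$. Variables are local to rules. We may therefore take them from a fixed set $X_0$ with $sr(t+1)$ variables of each rank up to $w$.

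Let $g$ be a term graph over $X_0$ with at most $s$ hyperedges. We say that $g$ *occurs in* $G$ if, for some substitution $\theta$ of $b$-parts of $G$ for its variables, $g\theta$ is a $b$-part of $G$ or is isomorphic to $G$.

We treat two settings together.

- **Setting I:** $\mathcal D$ is tame.
- **Setting II:** $\mathcal D$ is arbitrary, and only term graphs of degree at most a constant $d$ are allowed.

**Lemma 7:** In either setting, given $G\in\mathcal D$, one can compute in polynomial time a list $\Pi(G)$ that contains, up to isomorphism, every term graph that occurs in $G$.

*Proof.* Let $g$ occur in $G$ by means of $\theta$. Apart from the labels on a set $B$, we can identify $g\theta$ with a subgraph $\alpha$ of $G$. Here either $\alpha$ is a piece with base $B$ and $|B|\le b$, or $\alpha=G$ and $B=\emptyset$.

Each of the at most $s$ inserted copies has at most $b$ components. Let $Z$ consist of $B$, all ports of $g$, and one vertex from each component of each copy. Then $|Z|\le b+s(w+b)$.

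A vertex $v\in V_g\setminus Z$ is not a port, so all its edges in $\alpha$ belong to $g$. Since $v\notin B$, it has no further edges in $G$, and it has the same label as in $G$. Hence each component of $G-Z$ either lies in $g$ with all its incident edges, or has no vertex in $g$.

Consider the components of $G$ that are disjoint from $Z$. If $\alpha$ is a piece, they all lie outside $\alpha$. If $\alpha=G$, they meet no copy by the choice of $Z$, so they all lie in $g$.

It follows that $g$ is determined by the following data:

1. the set $Z$;
2. the set $Z\cap V_g$, its labels in $g$, and the hyperedges of $g$;
3. one bit saying whether the components of $G$ disjoint from $Z$ lie in $g$;
4. the set of $Z$-bridges that lie in $g$.

There are polynomially many choices for item 1, and then constantly many for items 2 and 3.

In Setting I, exchanging equivalent bridges does not change $g$ up to isomorphism. So $\mu(G,Z)$ choices suffice for item 4. The equivalence classes are computed by Lemma 1, after giving the vertices of $Z$ distinct new labels.

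In Setting II, each chosen bridge contributes an edge of $g$ at a vertex of $Z$. So at most $d|Z|$ bridges are chosen, and we try all such sets.

We let $\Pi(G)$ consist of the term graphs described by these choices. □

**Lemma 8:** In either setting there is a constant $c$ with the following property. Given a finite set $S\subseteq\mathcal D$ of graphs of size at most $n$, one can compute in polynomial time a list $\mathcal H(S)\subseteq\mathcal F$ with
$$|\mathcal H(S)|\le(1+|S|n^c)^m.$$
Every $\Gamma\in\mathcal F$ has a subset $\Gamma'$ that lies in $\mathcal H(S)$, up to renaming and isomorphism, and satisfies $GL_b(\Gamma',p)\cap S=GL_b(\Gamma,p)\cap S$.

*Proof.* Fix $m$ predicates of each arity up to $r$, with $p$ among them. For each $G\in S$, form all rules over these predicates that have at most $t$ body atoms and all arguments in $\Pi(G)$. A rule has at most $r(t+1)$ arguments, so there are at most $n^c$ such rules for some constant $c$. Let $\mathcal H(S)$ consist of all sets of at most $m$ of the rules formed from the graphs in $S$.

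Given $\Gamma$, choose a $b$-confined proof tree for each graph in $S\cap GL_b(\Gamma,p)$. Let $\Gamma'$ be the set of rules used in these trees. It has the same trees, and $GL_b(\Gamma',p)\subseteq GL_b(\Gamma,p)$. So the two languages agree on $S$.

Every predicate of $\Gamma'$ occurs in a head of $\Gamma'$, so there are at most $m$ of them. By Definition 6, all arguments of a rule used for $G$ occur in $G$. Lemma 7 now places $\Gamma'$ in $\mathcal H(S)$. □

**Theorem 1:** In either setting, $\mathcal L_b(\mathcal F,\mathcal D)$ and $\mathcal L_b(\mathcal V(m,s,w),\mathcal D)$ have VC dimension $O(\log n)$.

*Proof.* If the first class shatters $N$ graphs, Lemma 8 gives $2^N\le(1+Nn^c)^m$. Thus $N\le m(1+\log_2N+c\log_2n)$, and $N=O(\log n)$. Lemma 5 reduces the second class to the first. □

### 3.4 Polynomial-Time Fitting on Tame Domains

**Lemma 9:** Let $\mathcal D$ be tame. Given $\Gamma\in\mathcal F$ and $G\in\mathcal D$, one can decide in polynomial time whether $G\in GL_b(\Gamma,p)$.

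*Proof.* List the $b$-parts of $G$ by choosing a base, its labels, and a number of bridges from each equivalence class. By (D2) and Lemma 1, this takes polynomial time. Let $\mathcal P$ consist of $G$ followed by this list.

For each rule, try all ways of assigning listed $b$-parts, with lists of vertices, to its variables. The number of variables and their ranks are bounded, so this yields polynomially many instances. Compare every argument of every instance with the members of $\mathcal P$, using (D1) and Lemma 1. Discard an instance if one of its arguments matches no member. Otherwise replace each argument by its first match.

The result is a propositional Horn program of polynomial size. Its derivations of $p(G)$ are, up to isomorphism, the $b$-confined proof trees of $p(G)$. Forward chaining decides whether one exists. □

**Lemma 10:** Let $\mathcal D$ be tame, and let $\mathcal K$ be $\mathcal F$ or $\mathcal V(m,s,w)$. Given an arbitrarily labeled sample from $\mathcal D$, one can find in polynomial time a system $\Gamma\in\mathcal K$ for which $GL_b(\Gamma,p)$ makes the fewest errors on the sample.

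*Proof.* If $\mathcal K=\mathcal V(m,s,w)$, Lemma 5 lets us replace $\mathcal K$ by its intersection with $\mathcal F(m,s,t_0,r_0,w)$, and we take $t=t_0$ and $r=r_0$. In both cases $\mathcal K$ is recognizable in polynomial time, and it is closed under deleting rules, renaming and isomorphism.

Let $S$ be the set of graphs in the sample. By Lemma 8, $\mathcal H(S)\cap\mathcal K$ realizes every labeling of $S$ that $\mathcal K$ realizes. Evaluate its members by Lemma 9 and return a best one. □

### 3.5 Main Theorem

**Theorem 2:** Let $m,s,w,b$ be constants and let $\mathcal D$ be a tame domain. Let $\mathcal K$ be either $\mathcal V(m,s,w)$, or $\mathcal F(m,s,t,r,w)$ with constants $t$ and $r$. Then $\mathcal L_b(\mathcal K,\mathcal D)$ is properly polynomial-time PAC learnable from
$$O\!\left(\frac{\log n\,\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right)$$
examples. It is properly and agnostically learnable in polynomial time from $O((\log n+\log(1/\delta))/\varepsilon^2)$ examples. The running time does not depend on the size of the target.

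*Proof.* Combine Lemma 2, Theorem 1 and Lemma 10. The hypotheses are evaluated by Lemma 9. □

**Corollary 1:** If $m,s,w,\Delta$ are constants, then $\mathcal{CVH}_{*,\Delta}(m,s,*,*,w,*)$ is polynomial-time PAC learnable, with the sample bounds of Theorem 2.

*Proof.* The class is contained in $\mathcal L_{2w}(\mathcal V(m,s,w),\mathcal D)$, where $\mathcal D$ is the tame domain of graphs of degree at most $\Delta$. All concepts and hypotheses reject the graphs outside $\mathcal D$. Such examples do not affect the VC dimension and are ignored during fitting. □

These hypotheses are FGSs read through their confined proof trees. If the target is interfaced and $\mathcal D$ consists of connected unmarked graphs, we may take $b=w$ and keep only interfaced systems in Lemma 10. By Lemma 4, the hypothesis on $\mathcal D$ is then the ordinary language $GL(\Gamma,p)$ of the output.

On domains that are not tame, parsing is the only obstacle once $d$ is bounded.

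**Corollary 2:** Let $m,s,t,r,w,d,b$ be constants and let $\mathcal D$ be any domain. Let $\mathcal K\subseteq\mathcal F(m,s,t,r,w)$ be a polynomial-time recognizable family that is closed under deleting rules, renaming and isomorphism, and whose term graphs have degree at most $d$. If $G\in GL_b(\Gamma,p)$ is decidable in polynomial time for $\Gamma\in\mathcal K$ and $G\in\mathcal D$, then the conclusion of Theorem 2 holds for $\mathcal L_b(\mathcal K,\mathcal D)$.

*Proof.* Repeat the proof in Setting II, with the given algorithm in place of Lemma 9. □

## 4. Limits of Polynomial-Time Learnability

In this section $|\Sigma|\ge7$, and one edge label suffices. The lower bounds hold for learners with arbitrary polynomial-time evaluable hypotheses.

### 4.1 Boolean Formulas on Trees of Degree Three

We use the labels $\sharp$ and $\circ$, and five *node labels* $e,\wedge,\vee,0,1$. *Expressions* are rooted term graphs defined as follows.

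- A variable $x$ of rank one stands for the star $x(\sharp)$.
- Let $a$ be a node label and let $\tau_1,\dots,\tau_j$ be expressions, with $0\le j\le2$. The expression $a[\tau_1,\dots,\tau_j]$ has a new root labeled $\sharp$, joined to a new *node* labeled $a$. This node is joined to the roots of the $\tau_i$, which are relabeled $\circ$.

Ground expressions are trees of degree at most three. Two of them are isomorphic exactly when they are equal up to the order of arguments. A *chain* is a ground expression in which each node has at most one argument.

Let $\Gamma_0$ consist of the following 18 rules, where $a$ ranges over the node labels:
$$tr(a[\,])\leftarrow,\qquad tr(a[x])\leftarrow tr(x),\qquad tr(a[x,y])\leftarrow tr(x),tr(y),$$
$$p(\wedge[x,y])\leftarrow p(x),p(y),\qquad p(\vee[x,y])\leftarrow p(x),tr(y),\qquad p(e[x])\leftarrow key(x).$$

Only the root of an expression is labeled $\sharp$. So if an instance of $x(\sharp)$ is a ground expression, its port is the root. The rules therefore act on ground expressions as on unordered terms. In particular, $tr$ holds exactly for the ground expressions.

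**Definition 9:** A *key scheme* gives, for each $N\ge3$, ground expressions $W_1,\dots,W_N$ computable in time polynomial in $N$. For each nonempty $T\subseteq\{1,\dots,N\}$, it also gives an FGS $\Gamma_T\supseteq\Gamma_0$ of polynomial size with no further rules for $tr$ or $p$. We require that every provable atom has a ground expression as its argument, and that $key(W_i)$ is provable if and only if $i\in T$.

For a monotone formula $\Phi$ with binary gates and variables $\xi_1,\dots,\xi_N$, let $\langle\Phi\rangle$ be the expression obtained by replacing each $\xi_i$ by $e[W_i]$. Induction on $\Phi$ gives
$$\langle\Phi\rangle\in GL(\Gamma_T,p)\iff\Phi\text{ is true when exactly the }\xi_i\text{ with }i\in T\text{ are true}.\tag{1}$$
One rule for $\vee$ suffices because arguments are unordered.

**Lemma 11:** Under (A2), a class whose names include all systems $\Gamma_T$ of a key scheme is not learnable.

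*Proof.* Let $\varphi$ be an unknown formula of size at most $\sigma$ in $\nu$ variables. By Spira's theorem [17], it has an equivalent formula of depth $O(\log\sigma)$. Push negations to the leaves and duplicate subformulas. We may then assume that $\varphi$ is a complete binary tree with alternating levels of $\wedge$ and $\vee$, whose depth $L=O(\log\sigma)$ depends only on $\sigma$. Only the literals at its leaves are unknown.

Index the $N=2\nu\,2^L$ keys by the pairs (leaf, literal), and let $T$ be the set of pairs that appear in $\varphi$. For an assignment $u$, obtain $\Phi_u$ from the same tree by replacing each leaf $l$ by the disjunction of the $\xi_{(l,\lambda)}$ over the literals $\lambda$ true under $u$. By (1), $\langle\Phi_u\rangle\in GL(\Gamma_T,p)$ if and only if $\varphi(u)$ is true.

The map $u\mapsto\langle\Phi_u\rangle$ is computable in polynomial time without knowing $\varphi$, and $\Gamma_T$ has polynomial size. Applying a learner to the transformed examples, and composing its hypothesis with this map, would contradict (A2). □

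**Lemma 12:** There are four key schemes whose systems satisfy, respectively, the conditions of

1. $\mathcal{CVH}_{1,3}(*,2,2,1,1,3)$,
2. $\mathcal{CVH}_{1,3}(19,*,2,1,1,3)$,
3. $\mathcal{CVH}_{1,3}(21,2,2,1,*,3)$,
4. $\mathcal{VH}\text{-}\mathcal{FGSL}_{1,3}(23,2,2,1,1,3)$.

*Proof.* Every rule below is variable-hereditary and produces a ground expression from ground expressions. So all generated graphs are trees of degree at most three. Let $E_i$ be the chain of $i$ nodes labeled $e$.

*Scheme 1.* Put $W_i=E_i$, and add the rule $key(E_i)\leftarrow$ for each $i\in T$. In a proof tree of $p(G)$, all arguments and substituted graphs are subexpressions of $G$, up to the label of the root. They are $1$-parts, so the system is $1$-confined.

*Scheme 2.* We hide $T$ in a single pattern with one variable, so that substituting $E_i$ reveals only whether $i\in T$. Write $(\alpha,\beta)$ for $e[\wedge[\alpha],\vee[\beta]]$. Two such pairs are isomorphic exactly when their corresponding entries are. Longer tuples are formed by nesting.

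*Claim.* For each nonempty $J\subseteq\{1,\dots,N\}$, one can construct expressions $u_J(x)$ and $v_J(x)$ of size $O(N^3)$ such that $u_J(E_i)\cong v_J(E_i)$ if and only if $i\in J$.

*Proof of Claim.* For $J=\{j\}$, take $u_J=x$ and $v_J=E_j$. Otherwise split $J$ evenly, and let $u',v'$ and $u'',v''$ be the expressions for the two halves. Following [7], put
$$u_J=e[(u',u''),(v',v'')],\qquad v_J=e[(u',v''),(v',u'')].$$
After substitution, an isomorphism must match the two arguments either in the written order or crosswise. The first is possible exactly when $u''\cong v''$, and the second exactly when $u'\cong v'$. The size starts at $O(N)$. In each of at most $\lceil\log_2N\rceil$ rounds it grows by a factor of at most four, plus a constant. (*End of Proof of Claim*)

Let $J_j=\{1,\dots,N\}\setminus\{j\}$. Put $f_j=u_{J_j}$ if $j\in T$ and $f_j=v_{J_j}$ otherwise, and let $g_T(x)=(x,f_1,\dots,f_N)$. Define $W_i=g_{\{1,\dots,N\}}(E_i)$, and add the single rule
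$$key(g_T(x))\leftarrow tr(x).$$

The atom $key(W_i)$ is provable exactly when $g_T(\tau)\cong W_i$ for some ground expression $\tau$. The first entry forces $\tau\cong E_i$. For $j\ne i$, the entries belonging to $f_j$ then agree, since $i\in J_j$. Since $i\notin J_i$, the entries belonging to $f_i$ agree exactly when $i\in T$. The size of $g_T$ is $O(N^4)$, and the system is $1$-confined as in Scheme 1.

*Scheme 3.* Let $P_T$ be the chain of $N$ nodes whose $i$-th node is labeled $1$ if $i\in T$ and $0$ otherwise. Let $W_i$ be the chain of $N$ nodes whose $i$-th node is labeled $\wedge$ and whose other nodes are labeled $e$. Add the rules
$$q(P_T)\leftarrow,\qquad q'(y(\wedge))\leftarrow q(y(1)),$$
$$key(z(e,\dots,e))\leftarrow q'(z(1,\dots,1,0,\dots,0)).$$
Here $z$ has rank $N-1$, and its star in the body has $|T|-1$ ones and $N-|T|$ zeros.

The second rule changes one label $1$ to $\wedge$. The ports of $z$ must then be all the other nodes, and the third rule relabels them $e$. So $key$ holds exactly for the $W_i$ with $i\in T$.

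The arguments of $q$ and $q'$, and the graphs substituted in these rules, are subexpressions of $G$ with at most the root and $N$ nodes relabeled. They are $(N+1)$-parts, and $N+1\le2(N-1)$. Hence the system is $2w$-confined for $w=N-1$.

*Scheme 4.* In Scheme 3, replace the last rule by
$$q'(y(e))\leftarrow q'(y(0)),\qquad q'(y(e))\leftarrow q'(y(1)),\qquad key(x)\leftarrow q'(x).$$
The labels are now erased one at a time. Again $key(W_i)$ is provable exactly when $i\in T$. □

**Proposition 1:** The class $\mathcal{CVH}_{1,3}(19,2,2,1,1,3)$ has VC dimension $\Omega(\log n)$.

*Proof.* Use Scheme 1 with $N=2^\ell$ and $|T|=1$. For $1\le j\le\ell$, let $\Phi_j$ be the disjunction of those $\xi_i$ for which the $j$-th bit of $i-1$ is one. By (1), the systems $\Gamma_{\{i\}}$ shatter the $\ell$ trees $\langle\Phi_j\rangle$. These trees have size $O(4^\ell)$. □

For small constant $\varepsilon$ and $\delta$, every learner needs a number of examples at least proportional to the VC dimension [2]. So the dependence of the sample size on $n$ in Theorem 2 is optimal.

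### 4.2 Spiders and Trees of Radius Two

**Lemma 13:** There are two $3$-confined systems satisfying the conditions of $\mathcal{CVH}_{1,*}(5,1,1,1,3,3)$ whose languages are NP-hard. The first generates only spiders and is hard on spiders. The second generates only trees of radius at most two and is hard on such trees.

*Proof.* We use the labels $\mathsf O,\mathsf A,\mathsf B,\mathsf A',\mathsf B'$. The first rule asserts $q$ of the three-vertex path labeled $\mathsf A',\mathsf O,\mathsf B'$. The other four rules have the body $q(x(\mathsf O,\mathsf A',\mathsf B'))$. The argument of each head is a star of $x$ with ports $u_0,u_1,u_2$, to which new leaves are attached as follows.

| Rule | Head predicate | Labels of $u_0,u_1,u_2$ | New leaves |
|---|---|---|---|
| grow (first system) | $q$ | $\mathsf O,\mathsf A,\mathsf B$ | $\mathsf A'$ at $u_1$, $\mathsf B'$ at $u_2$ |
| grow (second system) | $q$ | $\mathsf O,\mathsf A',\mathsf B'$ | $\mathsf A$ at $u_1$, $\mathsf B$ at $u_2$ |
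| next item | $q$ | $\mathsf O,\mathsf A,\mathsf B'$ | $\mathsf A'$ at $u_0$ |
| next bin | $q$ | $\mathsf O,\mathsf A,\mathsf B$ | $\mathsf A'$ and $\mathsf B'$ at $u_0$ |
| stop | $p$ | $\mathsf O,\mathsf A,\mathsf B$ | none |

A graph satisfying $q$ is a tree with exactly one vertex for each of the labels $\mathsf O,\mathsf A',\mathsf B'$. So the ports are forced. Later steps add edges or change labels only at these three vertices or at vertices created later. By (P), every proof tree is $3$-confined.

Call a component left by deleting the vertex $\mathsf O$ an *item* if its labels are $\mathsf A$ or $\mathsf A'$, and a *bin* otherwise. Its *weight* is its number of vertices minus one. The components are paths attached at an end in the first system. In the second they are trees $K_{1,j}$ attached at the center.

At each stage one item and one bin are open. The rule "grow" adds one to both their weights. The rule "next item" closes the item and opens a new one, and "next bin" does so for both the item and the bin. Hence a tree of this shape with no primed label is generated exactly when its items can be divided into nonempty groups, one for each bin, such that each group has the total weight of its bin.

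An instance of 3-Partition consists of integers $a_1,\dots,a_{3\nu}$ strictly between $M/4$ and $M/2$, with sum $\nu M$. It asks for a division into $\nu$ groups of sum $M$, and it is NP-complete when the numbers are written in unary [4]. We map it to the tree with items of weights $a_i$ and $\nu$ bins of weight $M$. □

### 4.3 Exactness of the Conditions

**Theorem 3:** Assume (A1) and (A2), and let $Q\subseteq\{m,s,t,r,w,d,k,\Delta\}$. Consider $\mathcal{CVH}_{k,\Delta}(m,s,t,r,w,d)$ with $*$ in place of every parameter outside $Q$. It is polynomial-time PAC learnable for all constant values of the parameters in $Q$ if and only if $\{m,s,w,\Delta\}\subseteq Q$.

*Proof.* Sufficiency is Corollary 1. For necessity, give the parameters in $Q$ their values from
$$(m,s,t,r,w,d,k,\Delta)=(21,2,2,1,3,3,1,3).$$
If $m$, $s$ or $w$ is missing from $Q$, the class includes Scheme 1, 2 or 3, respectively, and Lemma 11 applies. If $\Delta$ is missing, the class contains the languages of Lemma 13. By Lemma 3, learnability would then contradict (A1). □

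**Theorem 4:** Assume (A1), and let $\mathcal A$ be a class of simple graphs closed under topological minors. Then $\mathcal L_b(\mathcal V(m,s,w),\mathcal D(\mathcal A))$ is polynomial-time PAC learnable for all constants $m,s,w,b$ if and only if $\mathcal A$ omits some spider and some tree of radius at most two.

*Proof.* Sufficiency follows from Lemma 6(c) and Theorem 2. If the condition fails, $\mathcal D(\mathcal A)$ contains all trees produced by one of the two reductions in Lemma 13. By Lemma 3, learnability for $(m,s,w,b)=(5,1,3,3)$ would give circuits of polynomial size for 3-Partition. □

Finally, confinement itself cannot be omitted.

**Theorem 5:**

(a) Given a graph and a system satisfying the conditions of $\mathcal{VH}\text{-}\mathcal{FGSL}_{*,3}(2,1,1,1,2,2)$, deciding membership is NP-hard. Under (A1), this class is not learnable.

(b) Under (A2), $\mathcal{VH}\text{-}\mathcal{FGSL}_{1,3}(23,2,2,1,1,3)$ is not learnable.

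*Proof.* (a) Let $C_N$ be the cycle on $N$ vertices labeled $\mathsf A$. Let $g$ be the star $x(\mathsf B,\mathsf B)$ with an edge added between its ports. Consider the two rules
$$p(C_N)\leftarrow,\qquad p(g)\leftarrow p(x(\mathsf A,\mathsf A)).$$
They generate the graphs obtained from $C_N$ by adding a matching and relabeling its ends $\mathsf B$. These graphs have degree at most three and treewidth less than $N$, so the language belongs to the class.

A simple cubic graph on $N$ vertices labeled $\mathsf B$ is generated if and only if it has a Hamiltonian cycle. This property is NP-complete for cubic graphs [4], and the system has size $O(N)$. Lemma 3 gives the second assertion.

(b) Apply Lemma 11 to Scheme 4. □

Thus Lemma 5 of [15], read for unrestricted derivations, would imply $\mathrm P=\mathrm{NP}$. Its Theorem 3, read in the same way and with polynomial-time evaluable hypotheses, would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$. Corollary 1 covers every system for which the restriction on substitutions made in that proof is valid.

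## 5. Conclusion

We have shown that confined variable-hereditary FGS languages are agnostically learnable in polynomial time on every tame domain, from logarithmically many examples, when $m$, $s$, $w$ and the confinement bound are constants. With $t$ and $r$ also bounded, no heredity condition is needed. Under standard assumptions, the result is exact both among the sets of parameters of [15] and among graph classes closed under topological minors.

Some questions remain open. Our lower bounds use up to seven vertex labels, and they do not concern learners whose hypotheses cannot be evaluated efficiently. The degree of the polynomial running time depends on the constants, and we have not optimized it. It would also be useful to find natural families of FGSs that meet the parsing condition of Corollary 2 on all graphs.
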